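# OPTIMAL EFFICIENCY OF ITERATIONS FOR A ZERO OF A POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We count the exact arithmetic operations needed to double the accuracy of an approximate simple zero of a polynomial $f$ of degree $d$. Newton iteration uses on the order of $d$. It is shown that, after preconditioning, $(3/2+o(1))\,d/\log_2 d$ operations per doubling suffice. The reason is that as many as $d/(\log_2 d)^9$ values of $f$, or Taylor coefficients at a point, can be computed for asymptotically the cost of one value of a generic polynomial.

We then determine the optimal efficiency in the measure of Kung and Traub when evaluations may share work. Consider all rational iterations without memory which see $f$ only through evaluations of $f$ and its derivatives, in any number. If the coefficients of $f$ are algebraically independent, the optimal efficiency is

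$$\Big(\frac23+o(1)\Big)\frac{\log_2 d}{d}.$$

Finally, for every monic $f$ with zeros in the unit disc, multiple zeros allowed, one zero can be found to within $2^{-b}$ by $(3/2+o(1))(d/\log_2 d)\log_2 b+d^{O(1)}$ complex operations and comparisons. We do not prove this last bound optimal among unrestricted programs.

## 1. INTRODUCTION

Our subject is the most efficient way to calculate a zero of a given function $f$. Kung and Traub [73, 74b] measure the efficiency of an iteration $\varphi$ by

$$(1.1)\qquad e(\varphi,f)=\frac{\log p(\varphi)}{v(\varphi,f)+a(\varphi)}.$$

Here $p$ is the order, $v$ is the cost of the evaluations, $a$ is the cost of combining them, and all logarithms are to base 2. Thus $1/e$ is the cost of doubling the number of correct digits. They ask for an upper bound on (1.1) for a given $f$, and for an iteration attaining it. Kung and Traub [73] answer this for two evaluations, where the best choice is Newton iteration or an iteration of Steffensen.

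The conjecture of Kung and Traub [74a] that $n$ evaluations give order at most $2^{n-1}$ has been proved by Colbrook [26]. Hence $e<1/c$ if each evaluation is charged at least $c$. For a generic polynomial of degree $d$, one value costs about $3d/2$ operations even with preconditioning (Motzkin [55], Belaga [58]). This suggests that the optimal efficiency has order $1/d$.

That reasoning assumes that the costs of evaluations add. Evaluations of a polynomial can share work (Shaw and Traub [74], Aho, Steiglitz and Ullman [75]). However, the usual fast algorithms spend on the order of $d\log n$ operations on $n$ derivatives. These give order $n$, so the efficiency again has order $1/d$.

The published bounds for an error of $2^{-b}$ agree with this picture. An isolated zero can be refined with $O(d\log b)$ operations (see Pan and Tsigaridas [14, Corollary 3]). Pan [02] gives $O(d\log^2d\,(\log^2 d+\log b))$ for all zeros. Renegar [87] proved that the growth rate $\log b$ is optimal for fixed $d$. We know of no earlier bound in which the coefficient of $\log b$ is $o(d)$.

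We show (Theorem 4.1) that, after a rational preconditioning, any $n\le d/\log^9d$ values, or the first $n$ Taylor coefficients at any point, can be computed with

$$(1.2)\qquad \tfrac12 d+O(d/\log d)\ \text{ multiplications and }\ d+O(d/\log d)\ \text{ additions}.$$

For generic $f$, both leading terms are already necessary when $n=1$.

Let $E(f)$ be the supremum of (1.1) over all rational iterations without memory, where $v$ is the joint cost of the evaluations. Our main result (Theorem 6.1) is that, for $f$ of degree $d\ge6$ with algebraically independent coefficients,

$$(1.3)\qquad \frac{2}{3d}\big(\log d-9\log\log d-O(1)\big)\ \le\ E(f)\ \le\ \frac{2}{3d}\,(\log d+2).$$

The lower bound is achieved by a one-point iteration. So for these $f$ no multipoint iteration is asymptotically better.

The gain survives when the preconditioning is charged. A simple zero can be refined from a good starting point with

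$$(1.4)\qquad O\big(d\sqrt{\log b}+d\log b/\log d\big)$$

operations (Theorem 7.1). This is $o(d\log b)$ whenever $d$ and $b$ both tend to infinity. With no starting point and no separation of the zeros, one zero of a monic polynomial with zeros in the unit disc can be calculated with

$$(1.5)\qquad \Big(\frac32+o(1)\Big)\frac{d}{\log d}\,\log b+d^{O(1)}$$

operations (Theorem 7.2).

These are asymptotic counts of exact operations. We make no claim about bit complexity or numerical stability. The upper bound in (1.3) concerns iterations which obtain their knowledge of $f$ from evaluations. Whether a program using the coefficients in some other way can improve (1.5) remains open.

Section 2 gives the definitions and Section 3 outlines the proof of (1.3). Evaluation cost, order and efficiency are treated in Sections 4, 5 and 6. The last section proves (1.4) and (1.5).

## 2. BASIC CONCEPTS

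Every arithmetic operation has unit cost. Subtractions are counted as additions and divisions as multiplications.

A *rational iteration* (without memory) $\varphi$ is a finite straight-line program with input $x$, real constants, and output $\varphi(f)(x)$. An instruction is either an arithmetic operation or an evaluation $f^{(k)}(z)$, where $k\ge0$ is fixed and the point $z$ has already been computed. The program is the same for all $f$. The *combinatory cost* $a(\varphi)$ is its number of arithmetic operations.

The evaluations are grouped into consecutive *rounds*. The points of a round may depend only on $x$ and on values obtained in earlier rounds. Every program admits such a grouping, for instance with one evaluation per round, and we regard the grouping as part of $\varphi$. A round containing an evaluation with $k=0$ is a *value round*.

We say that $\varphi$ has order at least $p\ge1$ if the following hold for almost every real polynomial $f$ of each sufficiently large degree, at each of its real zeros $\alpha$:

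1. $\varphi(f)(x)$ is defined for all $x\ne\alpha$ near $\alpha$.
2. All evaluation points tend to $\alpha$ as $x\to\alpha$.
3. $\varphi(f)(x)-\alpha=O(|x-\alpha|^p)$.

The *order* $p(\varphi)$ is the largest such integer. The customary definition asks for these properties at every simple zero of every analytic function. (Property 2 is then automatic, since the domain may be an arbitrarily short interval.) The iteration we construct satisfies the customary definition, so (1.3) holds under either one.

Now let $f$ be a polynomial. Replace the distinct points of each round of $\varphi$ by independent indeterminates. An *evaluator* is an arithmetic straight-line program with one segment for each round. A segment receives the indeterminates of its round and must produce the values requested in that round. It may use all results of earlier segments, and arbitrary real constants depending on $f$.

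The *evaluation cost* $v(\varphi,f)$ is the least number of operations in an evaluator. It is at most the sum of the costs of the separate evaluations, which is the charge made by Kung and Traub [73]. With this $v$ in (1.1), put

$$E(f)=\sup_\varphi e(\varphi,f).$$

A polynomial is *generic* if its coefficients are algebraically independent over $\mathbb Q$. Almost every polynomial is generic.

## 3. OUTLINE OF THE PROOF OF OPTIMAL EFFICIENCY

Several values of $f$, or several Taylor coefficients, can be read from the remainder of $f$ modulo a polynomial $g$ of small degree. Write $f(X)=F(X,X^L)$, where $F$ has degree less than $L$ in its first argument and less than $m\approx d/L$ in its second. If $r=X^L\bmod g$, then

$$f(X)\equiv F(X,r(X))\pmod g .$$

The right side has degree only slightly above $L$, so it can be interpolated from about $L$ fixed nodes. At a node $\omega$ we need one value of the polynomial $F(\omega,Y)$, which is known in advance and costs about $3m/2$ operations. The total is about $3d/2$. This is Theorem 4.1, and it yields an iteration of order $d^{1-o(1)}$ at that cost.

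For the opposite bound, every value round costs at least $3d/2$ (Lemma 6.1). Other rounds may be cheap, since a high derivative of $f$ has low degree. Theorem 5.1 shows that they help little: $n$ evaluations with $R$ value rounds give order at most $(1+4n/R)^R$. The two estimates combine to give (1.3).

## 4. EVALUATION COST

Let $K$ be a field of characteristic zero. On data of size $N\ge2$, each of the following takes $O(N\log^3N)$ operations: multiplication, division by a monic polynomial, division of power series, Taylor shift, expansion of a product of linear factors, evaluation at $N$ points, and interpolation (von zur Gathen and Gerhard [13, Chapters 8–10]).

We first treat a single value. Rational preconditioning with about $m/2$ multiplications is due to Rabin and Winograd [72]; Ahle and Knudsen [26] sharpen the multiplication count. We include a proof of the version we need, which also controls the additions.

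### Lemma 4.1

*Let $P\in K[Y]$ have degree less than $m$. After $m^{O(1)}$ operations on its coefficients, $P$ can be evaluated at any point with $m/2+O(m^{2/3})$ multiplications and $m+O(m^{2/3})$ additions.*

### Proof

Let $\ell=2\lceil m^{1/3}\rceil$. For $1\le i\le\ell$ put $u_i=2i$ if $i$ is odd and $u_i=4\ell-2i$ if $i$ is even. Put $s_i=1+u_1+\dots+u_i$.

Modulo $2\ell$, the $u_i$ run through all even residues. Also $s_i\equiv i+2$ for odd $i$ and $s_i\equiv1-i$ for even $i$, so $s_0,\dots,s_{\ell-1}$ run through all odd residues. Define

$$C_0=Y,\qquad C_i=(C_{i-1}+\beta_i)(Y^{u_i}+\gamma_i),\qquad C=C_\ell .$$

Give $Y$ weight 1, and give the parameters $\beta_i,\gamma_i$ weights $s_{i-1},u_i$. The weights of the parameters form a complete residue system modulo $2\ell$. The polynomial $C$ is homogeneous of weight $s=s_\ell=O(\ell^2)$. Its coefficient of $Y^{s-w}$ equals the parameter of weight $w$, if there is one, plus an integer polynomial in parameters of smaller weight.

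Let $J=\lceil m/(2\ell)\rceil$. Take copies $C^{[j]}$ with separate parameters and form

$$Q=\sum_{j=0}^JY^{2\ell j}C^{[j]}.$$

Assign the *position* $2\ell j+s-w$ to the parameter of weight $w$ in copy $j$. The positions are distinct and include every integer in $[s,2\ell J]$. If $\mu$ is a position, the coefficient of $Y^\mu$ in $Q$ is the parameter in that position plus a polynomial in parameters in higher positions.

We may therefore choose the parameters in order of decreasing position so that $P$ and $Q$ agree at every position. This takes $m^{O(1)}$ operations and gives

$$P=Q+P_0+Y^{2\ell J}P_1,\qquad \deg P_0,\ \deg P_1\le s .$$

The powers $Y^2,\dots,Y^{4\ell}$ and the values of $P_0,P_1$ cost $O(\ell^2)$. Each copy of $C$ costs $\ell$ multiplications and $2\ell$ additions. Horner's rule in $Y^{2\ell}$ combines the results in $O(J)$ operations. Since $J+\ell^2=O(m^{2/3})$, the lemma follows. ■

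The main result on evaluation cost is

### Theorem 4.1

*Let $f\in K[X]$ have degree at most $d$, and let $n\le d/\log^9d$. After $d(\log d)^{O(1)}$ operations on the coefficients of $f$, the remainder of $f$ modulo any monic $g$ of degree $n$ can be computed within the bounds (1.2). The same holds for the values of $f$ at any $n$ points, and for $f(x),\dots,f^{(n-1)}(x)$ at any point $x$.*

### Proof

Put $m=\lceil\log^4d\rceil$, $L=\lceil(d+1)/m\rceil$ and $N=L+mn$. Then

$$(4.1)\qquad Nm=d+O(d/\log d),\qquad N=O(d/\log^4d).$$

Write $f=\sum_{j<m}f_j(X)X^{jL}$ with $\deg f_j<L$, and let $F(X,Y)=\sum_j f_j(X)Y^j$.

To precondition, evaluate each $f_j$ at the nodes $\omega=1,\dots,N$. Then apply Lemma 4.1 to each of the $N$ polynomials $F(\omega,Y)$. This takes $d(\log d)^{O(1)}$ operations.

Given $g$, proceed as follows.

(i) Compute $r=X^L\bmod g$ by repeated squaring.

(ii) Compute $r(\omega)$ at all nodes.

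(iii) Compute $F(\omega,r(\omega))$ at all nodes.

(iv) Interpolate $H(X)=F(X,r(X))$ and return $H\bmod g$.

The interpolation is valid because $\deg H\le L-1+(m-1)(n-1)<N$. The answer is correct because $H\equiv F(X,X^L)=f\pmod g$.

Steps (i), (ii) and (iv) cost $O(n\log^4d+N\log^3N)=O(d/\log d)$. Step (iii) takes $Nm/2+O(Nm^{2/3})$ multiplications and $Nm+O(Nm^{2/3})$ additions. By (4.1) this gives (1.2).

For the last assertion take $g=\prod(X-z_i)$ or $g=(X-x)^n$, and evaluate or shift the remainder. ■

*Remark.* Splitting $f$ into blocks follows Paterson and Stockmeyer [73], and storing transforms of fixed operands is a standard device. Kaminski [87] computes remainders in linear time over a finite field when $n=O(\log d)$. Theorem 4.1 is an arithmetic counterpart of the theorem of Uhlig [74] that many values of a hardest Boolean function cost asymptotically no more than one.

A variant has cheaper preconditioning.

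### Theorem 4.2

*Let $K=\mathbb C$, and let $n\ge4$ be a power of 2 with $n^3\le d$. After $O(d\log n)$ operations of preconditioning, each task in Theorem 4.1 takes $O(d)$ operations.*

### Proof

First let $\deg f<n^3$. Use steps (i)–(iv) with $m=n$, $L=n^2$ and $N=2n^2$. Take the $N$-th roots of unity as nodes, and use Horner's rule in step (iii). The preconditioning consists of $n$ fast Fourier transforms and costs $O(n^3\log n)$. Steps (i)–(iv) cost $O(n^3)$.

In general, cut $f$ into $O(d/n^3)$ blocks of $n^3$ coefficients. Combine their remainders by Horner's rule in $X^{n^3}\bmod g$. ■

## 5. A BOUND ON ORDER

Colbrook [26, Corollary 1.3] bounds the order by a product with one factor for every round. For our purpose there must be factors for the value rounds only.

As in Brent, Winograd and Wolfe [73], we perturb $f$ without changing the observed values. To construct the perturbation we impose conditions in consecutive pairs, a device from Birkhoff interpolation (compare Atkinson and Sharma [69]).

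### Lemma 5.1

*For each $n$ there is $c>0$ with the following property. Let $z_1,\dots,z_n\in[-1,1]$, let $k_1,\dots,k_n$ be non-negative integers, and let $0<\rho\le1/2$. Suppose $|z_i|\ge\rho$ whenever $k_i=0$. Then some polynomial $g$ of degree at most $2n$, with coefficients in $[-1,1]$, satisfies*

$$g^{(k_i)}(z_i)=0\quad(1\le i\le n),\qquad |g(0)|\ge c\prod_i\max(|z_i|,\rho)^2 .$$

### Proof

By a limiting argument we may assume that the $z_i$ are distinct. Let $N(t)$ be the number of $i$ with $k_i\le t$, and let $q\le2n$ be the least non-negative integer with $2N(q)\le q$. If $q=0$, take $g=1$.

Otherwise $2N(q)\ge 2N(q-1)\ge q$, so $2N(q)=q$. Let $I=\{i:k_i\le q\}$. There is a real $g\ne0$ of degree $q'\le q$ with

$$(5.1)\qquad g^{(k_i)}(z_i)=g^{(k_i+1)}(z_i)=0,\qquad i\in I.$$

The required conditions for $i\notin I$ hold automatically.

We use the Budan–Fourier count. The number $V(s)$ of sign changes in $g(s),\dots,g^{(q')}(s)$ decreases from $q'$ to 0 along the real line. Its drop at a point is a sum over the maximal blocks $g^{(k)},\dots,g^{(k+l-1)}$ of derivatives vanishing there. A block contributes $l$ if $k=0$ or $l$ is even. Otherwise it contributes $l+1$ or $l-1$, according as $g^{(k-1)}g^{(k+l)}$ is positive or negative.

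By (5.1), each $i$ with $k_i\le q'$ gives a drop of at least 2. Thus $2N(q')\le q'$, and $q'=q$ by minimality. It follows that the blocks containing the pairs (5.1) contribute exactly 2 each, and that no other block contributes.

At a real zero of $g$, the block beginning with $g$ contributes its length. Hence that zero is a point $z_i$ with $k_i=0$. At a non-zero local minimum of $|g|$, the block beginning with $g'$ has odd length $l$ and contributes $l+1$. It would have to contain a pair (5.1), and would then contribute at least 4. So $|g|$ has no local minimum in $(-\rho,\rho)$.

Consequently $|g|\le|g(0)|$ on one of the intervals $[-\rho,0]$, $[0,\rho]$. That interval contains a point $s$ at distance at least $\rho/(2q)$ from every complex zero $\zeta$ of $g$. For this point, $|s-\zeta|\ge\max(|\zeta|,\rho)/(4q)$. Normalize $g$ as

$$g(s)=2^{-q}\prod_\zeta\frac{s-\zeta}{\max(1,|\zeta|)}.$$

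Then its coefficients lie in $[-1,1]$, and

$$(5.2)\qquad |g(0)|\ge(8q)^{-q}\prod_\zeta\min\big(1,\max(|\zeta|,\rho)\big).$$

It remains to compare the zeros with the $z_i$. Let $r>0$, and let $\Lambda$ be a large constant depending only on $n$. One of the annuli $\Lambda^{2j}r<|\zeta|\le\Lambda^{2j+2}r$, $0\le j\le q$, contains no zero. Let $\nu$ be the number of zeros it surrounds, and put $r'=\Lambda^{2j+1}r$.

Up to a constant factor, the coefficients of $g(r's)$ differ from those of $s^\nu$ by $O(1/\Lambda)$. So $g,\dots,g^{(\nu)}$ have $\nu$ sign changes near $-r'$ and none near $r'$. The count for $g^{(\nu)},\dots,g^{(q)}$ does not increase. Hence $V$ drops by at least $\nu$ on $[-r',r']$. With $C=\Lambda^{2q+1}$ we obtain

$$\#\{\zeta:|\zeta|\le r\}\le2\,\#\{i\in I:|z_i|\le Cr\}\qquad\text{for all }r>0.$$

List each $|z_i|$, $i\in I$, twice. The $j$-th smallest $|\zeta|$ is then at least $1/C$ times the $j$-th smallest entry of this list. Substitution in (5.2) proves the lemma, since the factors with $i\notin I$ are at most 1. ■

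### Theorem 5.1

*Let the rational iteration $\varphi$ have $n$ evaluations and $R$ value rounds. If $R=0$ then $p(\varphi)\le1$. Otherwise $p(\varphi)\le(1+4n/R)^R$.*

### Proof

Take a large degree $M>2n$ and write

$$f(s)=\sum_{j=1}^Mu_j(s-\alpha)^j,\qquad x=\alpha+h.$$

Every quantity in the program is a rational function of $(\alpha,u,h)$. Let $w$ be an evaluation point or the output. Then $w-\alpha\not\equiv0$, since $\alpha$ is not a rational function of $x$ and the coefficients of $f$. So $w-\alpha=h^{t(w)}U$, where neither the numerator nor the denominator of $U$ is divisible by $h$. Factor each divisor occurring in the program in the same way.

Fix $(\alpha,u)$ with $u_1\ne0$ such that properties 1–3 hold and none of these numerators and denominators vanishes at $h=0$. On a neighborhood of this $(\alpha,u)$, and for small $h\ne0$, the program is defined and

$$(5.3)\qquad |w-\alpha|\asymp|h|^{t(w)}$$

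uniformly. We have $t(w)\ge1$ for evaluation points and $t(w)\ge p(\varphi)$ for the output.

Let $S$ be the set of evaluations in the rounds preceding $w$. Suppose $S$ includes evaluations of $f$ itself, and that their points all satisfy $t(z)\le\tau$. We claim that

$$(5.4)\qquad t(w)\le\gamma:=2\sum_{S}\min(t(z),\tau),$$

where $z$ runs over the points of the evaluations in $S$. If $S$ includes no evaluation of $f$ itself, we claim that $t(w)\le\gamma:=1$.

Let $h\to0^+$, and let $\kappa>0$ be a small constant. In the first case apply Lemma 5.1 with origin $\alpha$ and with $\rho$ a small constant multiple of $h^\tau$. After scaling down we get $g$ with coefficients $O(\kappa)$ and $|g(\alpha)|=\kappa h^\gamma$, on which all evaluations in $S$ vanish. In the second case the constant $g=\kappa h$ has these properties.

The polynomial $f+g$ has a zero $\tilde\alpha$ with $|\tilde\alpha-\alpha|\asymp\kappa h^\gamma$. Its parameters lie in the neighborhood above, and $h/2\le x-\tilde\alpha\le2h$. By induction on the rounds, the program started at $x$ computes the same $w$ for $f+g$ as for $f$. Applying (5.3) to both gives $h^\gamma=O(h^{t(w)})$. This proves both claims.

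Now cut the sequence of rounds after each value round. This gives phases $1,\dots,R+1$, with $n_1,\dots,n_{R+1}$ evaluations. Assign the output to the last phase. Define

$$T_1=1,\qquad T_{j+1}=(1+2n_j+2n_{j+1})T_j.$$

We show by induction that $t(w)\le T_j$ in phase $j$. For $j=1$ this is the second claim. For $w$ in phase $j+1$, (5.4) with $\tau=T_j$ gives

$$t(w)\le2\sum_{l\le j}n_lT_l+2n_{j+1}T_j\le\sum_{l\le j}(T_{l+1}-T_l)<T_{j+1}.$$

Thus $p(\varphi)\le T_{R+1}$. The inequality of the arithmetic and geometric means completes the proof. ■

## 6. OPTIMAL EFFICIENCY

The next lemma applies the parameter count of Motzkin [55] and Belaga [58] to each round.

### Lemma 6.1

*If $f$ is generic of degree $d$ and $\varphi$ has $R$ value rounds, then $v(\varphi,f)\ge3dR/2$.*

### Proof

Consider a segment of an evaluator which must produce $f(z)$. Let $K$ be the field generated over $\mathbb R$ by all the indeterminates other than $z$. The results of earlier segments lie in $K$. So the segment computes $f(z)$ from $z$ and elements of $K$, say with $A$ additions and $M$ multiplications.

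Represent each quantity as $cq$ with $c\in K\setminus\{0\}$ and $q\in k(z)$, where initially $k=\mathbb Q$. A multiplication preserves this form. An addition

$$cq\pm c'q'=c\,\big(q\pm(c'/c)q'\big)$$

requires adjoining one element to $k$. After the final factor $c$ is adjoined, $k$ contains the coefficients of $f$. Hence $d+1\le A+1$.

Next represent each quantity as $c+q$ with $c\in K$ and $q\in k(z)$, starting again from $k=\mathbb Q$. An addition preserves this form, and a multiplication requires adjoining two elements. Hence $d+1\le2M+1$. Therefore $A+M\ge3d/2$ for each value round. ■

For the lower bound on $E(f)$ we use a family going back to Schröder [1870]. For $n\ge2$ define

$$(6.1)\qquad \frac{f'(x+h)}{f(x+h)}=\sum_{k\ge0}\gamma_kh^k,\qquad \sigma_n(f)(x)=x+\frac{\gamma_{n-2}}{\gamma_{n-1}}.$$

Near a simple zero $\alpha$ of any analytic $f$ we have $\gamma_k=-(\alpha-x)^{-k-1}+O(1)$. Hence $\sigma_n$ has order at least $n$. It uses the single round $f(x),\dots,f^{(n)}(x)$. One division of power series gives $a(\sigma_n)=O(n\log^3n)$. (On reducing the combinatory cost of one-point iterations, see also Trojan [78].)

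We can now prove the main result.

### Theorem 6.1

1. *For every real polynomial $f$ of degree $d\ge2$,*
$$E(f)\ge\frac2{3d}\big(\log d-9\log\log d-O(1)\big).$$

2. *If $f$ is generic and $d\ge6$, then*
$$E(f)\le\frac2{3d}(\log d+2).$$

*Thus for generic $f$ the iteration $\sigma_n$ with $n+1=\lfloor d/\log^9d\rfloor$ is optimal up to a factor tending to 1 as $d\to\infty$.*

### Proof

1. We may assume that $d$ is large. For the stated $n$, Theorem 4.1 gives

$$(6.2)\qquad v(\sigma_n,f)+a(\sigma_n)\le\tfrac32d+O(d/\log d).$$

Also $\log n\ge\log d-9\log\log d-O(1)$. Substitute these in (1.1).

2. Let $p(\varphi)\ge2$. Delete all instructions on which the output does not depend. Suppose $n$ evaluations and $R$ value rounds remain. Then $R\ge1$ by Theorem 5.1.

A value $f^{(k)}(z)$ tends to $f^{(k)}(\alpha)$, which differs from $\alpha$ for almost every polynomial. So it cannot itself be an evaluation point or the output, and must be an operand of an arithmetic operation. Hence $a(\varphi)\ge n/2$.

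Put $\nu=n/R$. By Theorem 5.1 and Lemma 6.1,

$$e(\varphi,f)\le\frac{2\log(1+4\nu)}{3d+\nu}.$$

Since $\log(4d)\ge3/\ln2$ for $d\ge6$,

$$\log(1+4\nu)\le\log(4d)+\frac{\nu}{d\ln2}\le\Big(1+\frac\nu{3d}\Big)\log(4d).$$

The assertion follows. ■

## 7. THE TOTAL COST OF CALCULATING A ZERO

In this section the coefficients are complex inputs and all preconditioning is charged. A complex arithmetic operation, taking a real or imaginary part, and comparing two reals each have unit cost. Roots of unity are available as constants. Throughout, $d\ge2$ and $b\ge2$ are integers. An iteration is stopped if it meets the zero exactly.

### Lemma 7.1

*Let $\alpha$ be a simple zero of a polynomial $f$ of degree $d$, at distance $\rho$ from the nearest other zero. Put $\theta(x)=8d|x-\alpha|/\rho$. If $0<\theta(x)\le1/2$, then $\sigma_n(f)(x)$ is defined and $\theta(\sigma_n(f)(x))\le\theta(x)^n$.*

### Proof

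Let $\beta$ run over the other zeros, with multiplicity. Put $r_\beta=(\alpha-x)/(\beta-x)$ and $t=|x-\alpha|/\rho$. Then $|r_\beta|\le2|x-\alpha|/|\beta-\alpha|\le2t$. By (6.1),

$$\sigma_n(f)(x)-\alpha=\frac{\sum(\beta-\alpha)r_\beta^n}{1+\sum r_\beta^n}.$$

Each term of the numerator has modulus at most $\rho(2t)^n$. The denominator has modulus at least $1/2$. So the new value of $\theta$ is at most $16d^2(2t)^n\le(8dt)^n$. ■

### Theorem 7.1

*With the notation of Lemma 7.1, suppose a point $x$ with $|x-\alpha|\le\rho/(16d)$ is given. Then a point within $2^{-b}\rho$ of $\alpha$ can be computed with $O(d\sqrt{\log b}+d\log b/\log d)$ operations.*

### Proof

For $d<64$ iterate $\sigma_2$. Otherwise define $n$ by

$$\log n=\max\Big(2,\ \min\big(\lfloor\sqrt{\log b}\rfloor,\ \lfloor\tfrac13\log d\rfloor\big)\Big).$$

By Lemma 7.1 it suffices to take $\lceil\log b/\log(n-1)\rceil$ steps of $\sigma_{n-1}$. By Theorem 4.2 the total cost is $O(d\log n+d\log b/\log n)$. ■

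In the worst case the zeros form nested clusters. Restarting the iteration in each of $\log d$ clusters would lose the factor just gained. We avoid this by a polynomial change of variable which isolates one zero, so that the iteration is run only once. It rests on the fact that the derivatives distinguish two zeros in *relative* terms, however close the zeros are.

### Lemma 7.2

*If $\alpha\ne\beta$ are zeros of a polynomial $f$ of degree $d$, then for some $j$ with $1\le j<d$,*

$$|f^{(j)}(\beta)-f^{(j)}(\alpha)|\ge|f^{(j)}(\alpha)|/(6d^2).$$

### Proof

Write $P(t)=f(\alpha+(\beta-\alpha)t)=\sum c_jt^j$ and $P(t+1)-P(t)=\sum q_jt^j$. We must find $j$ with $1\le j<d$ and $|q_j|\ge|c_j|/(6d^2)$.

Choose $k$ to maximize $|c_k|(4d^2)^k$. Since $c_0=0$, we have $k\ge1$. Now

$$q_{k-1}=kc_k+\sum_{i=1}^{d-k}\binom{k+i}{i+1}c_{k+i}.$$

The binomial coefficient is at most $d^{2i}$, so the sum has modulus at most $|c_k|/3$. Hence

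$$|q_{k-1}|\ge\tfrac23|c_k|\ge|c_{k-1}|/(6d^2),$$

and $q_{k-1}\ne0$. As $q_0=P(1)-P(0)=0$, we have $k\ge2$. Take $j=k-1$. ■

We shall use the following result of Renegar [92]. A first-order sentence over the reals with a fixed number of variables, whose length and degrees are $d^{O(1)}$, can be decided with $d^{O(1)}$ arithmetic operations and comparisons. The count does not depend on the sizes of the coefficients.

This lets us refer to individual zeros without approximating them. The numbers $(\beta+\bar\beta')/2$ and $(\beta-\bar\beta')/(2\sqrt{-1})$, for zeros $\beta,\beta'$ of $f$, are the zeros of a real polynomial of degree $2d^2$, computable by resultants. By Thom's lemma, a real zero of that polynomial is determined by the signs of its derivatives there.

So each zero of $f$ is named by two sign vectors, one for its real part and one for its imaginary part. The names can be listed by deciding one sign at a time, since at most $d$ partial names occur at each stage. A *query* is a polynomial inequality of degree $d^{O(1)}$, with known coefficients, in the real and imaginary parts of at most two named zeros. Listing the names and answering a query each cost $d^{O(1)}$.

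### Theorem 7.2

*Given $b$ and any monic complex polynomial $f$ of degree $d$ with all zeros in the unit disc, a point within $2^{-b}$ of some zero can be computed deterministically with*

$$\Big(\frac32+o(1)\Big)\frac d{\log d}\,\log b+d^{O(1)}$$

*operations. The term $o(1)$ tends to zero as $d\to\infty$, uniformly in $f$ and $b$.*

### Proof

**Step 1: A small perturbation.** Let $\varepsilon=2^{-b}$ and $\delta=(\varepsilon/2)^d/d^2$. The derivatives $f',\dots,f^{(d-1)}$ have fewer than $d^2$ zeros $\xi$ in all, and these lie in the unit disc. So some integer $k$ with $1\le k\le d^2$ satisfies $|f(\xi)-k\delta|\ge\delta/2$ for every $\xi$. Find $k$ by the decision procedure, and replace $f$ by $f-k\delta$.

Since $k\delta\le(\varepsilon/2)^d$, each new zero $\beta$ is within $\varepsilon/2$ of an old one. It therefore suffices to approximate a new zero to within $\varepsilon/2$.

The new zeros lie in $|z|\le2$, where $|f'|\le d3^{d-1}$. Hence $|\beta-\xi|\ge\delta/(2d3^{d-1})$ for every $\xi$. In particular the new zeros are simple, and

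$$(7.1)\qquad \big|\log|f^{(j)}(\beta)|\big|\le d^{O(1)}b,\qquad1\le j<d.$$

**Step 2: Choice of the zero.** Let $\kappa=1/(24d^3)$. Join two zeros by a $j$-edge if the values of $f^{(j)}$ at them differ by at most $\kappa$ times the larger modulus. The ratio of the values at the ends of a path of fewer than $d$ such edges differs from 1 by at most

$$(1+2\kappa)^d-1<1/(6d^2).$$

By Lemma 7.2, any set of at least two zeros is therefore disconnected under the $j$-edges for some $j$.

Start with the set of all zeros. Use queries to find such a $j$, pass to a smallest component, and repeat. Each step at least halves the set. We end with one zero $\alpha$ and a set $J$ of at most $\log d$ indices. For each zero $\beta\ne\alpha$,

$$(7.2)\qquad |f^{(j)}(\beta)-f^{(j)}(\alpha)|>\kappa|f^{(j)}(\alpha)|\quad\text{for some }j\in J.$$

**Step 3: Rough values of these derivatives.** Fix $j\in J$ and let $A=f^{(j)}(\alpha)$. We first find an integer power $\mu_j$ of 2 with $\mu_j\le|A|<2\mu_j$.

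Compute $\prod_\beta(Y-f^{(j)}(\beta))=\sum h_kY^k$ as a resultant. This polynomial vanishes at $A\ne0$, so the largest of the numbers $|h_kA^k|$ is at most $d$ times the second largest. Find their indices $i<k$ by queries. Then $|A|$ is within a factor $d$ of $B=|h_i/h_k|^{1/(k-i)}$.

By (7.1), the integer $\lfloor\log B\rfloor$ has $O(\log b+\log d)$ binary digits. Form the numbers $2^{\pm2^l}$ by squaring, and find $2^{\lfloor\log B\rfloor}$ by binary search on the exponent. A trial value $\mu$ is tested by comparing $\mu^{2(k-i)}$ with $|h_i/h_k|^2$, in $O(\log d)$ operations. A further $O(\log d)$ queries give $\mu_j$.

Put $\tau=\kappa/\big(40d(4d)^{|J|}\big)$. By bisection, $O(\log(1/\tau))$ queries give a number $\lambda$ with $|\lambda-A|\le\tau\mu_j/2$. Consider the $d+1$ numbers $\lambda+l\tau\mu_j/(2d)$, $0\le l\le d$. Each value $f^{(j)}(\beta)$ is at distance less than $\tau\mu_j/(4d)$ from at most one of them. So queries find one of them, $\lambda_j$, with

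$$(7.3)\qquad |A-\lambda_j|\le\tau\mu_j,\qquad |f^{(j)}(\beta)-\lambda_j|\ge\frac{\tau\mu_j}{4d}\quad\text{for all zeros }\beta .$$

**Step 4: Change of variable.** Define

$$T(X)=\prod_{j\in J}\big(f^{(j)}(X)-\lambda_j\big),\qquad F(Y)=\prod_\beta\big(Y-T(\beta)\big),\qquad G(Y)=F(Y)\sum_\beta\frac{\beta}{Y-T(\beta)}.$$

The coefficients of the polynomials $F$ and $G$ are obtained in $d^{O(1)}$ operations from the traces of $T^k$ and $XT^k$ in $\mathbb C[X]/(f)$, $k\le d$.

Let $\beta\ne\alpha$. By (7.3), each of the $|J|$ factors of $|T(\alpha)/T(\beta)|$ is at most $4d$. By (7.2), one of them is at most $\tau/(\kappa-\tau)\le2\tau/\kappa$. Hence

$$0<|T(\alpha)|\le|T(\beta)|/(20d).$$

So $T(\alpha)$ is a simple zero of $F$, and the starting point $0$ satisfies $\theta(0)\le1/2$ in Lemma 7.1 applied to $F$.

**Step 5: Iteration.** Let $n+1=\lfloor d/\log^9d\rfloor$ and precondition $F$ by Theorem 4.1. (For bounded $d$, take $n=2$ and use Horner's rule.) Starting from $0$, take $\lceil\log(b+2)/\log n\rceil$ steps of $\sigma_n$. We reach a point $y$ with $\theta(y)\le\varepsilon/4$.

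Return $G(y)/F'(y)$. For $\beta\neq\alpha$ put $r_\beta=(y-T(\alpha))/(y-T(\beta))$. Then $|r_\beta|\le\theta(y)/(4d)$ and $|\beta-\alpha|\le4$. Therefore

$$\left|\frac{G(y)}{F'(y)}-\alpha\right|=\left|\frac{\sum_{\beta\ne\alpha}(\beta-\alpha)r_\beta}{1+\sum_{\beta\ne\alpha}r_\beta}\right|\le2\theta(y)\le\frac\varepsilon2 .$$

Steps 1–4 cost $O(\log^2d\,\log b)+d^{O(1)}$. As in (6.2), each step of $\sigma_n$ costs at most $3d/2+O(d/\log d)$. Since $\log n=(1-o(1))\log d$, the theorem follows. ■
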